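# Optimal Verification of Robust Counterfactual Witnesses for PageRank-Based Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust counterfactual witness (RCW) is a subgraph that explains a prediction of a graph neural network and still does so after any $k$ edge flips, at most $b$ of them per node. This paper determines how well RCWs can be verified in polynomial time for APPNP classifiers on directed graphs. For edge removals, let $\Delta$ be the worst-case loss of margin. We show that a single gradient certifies an upper bound on $\Delta$ of order $\Delta^{\theta}$, up to a logarithmic factor, for an explicit $\theta<1$. Unless P = NP, no polynomial-time algorithm achieves a larger exponent, for any damping factor $\alpha$ and any $b$. For arbitrary flips, we give a sound verifier that accepts every witness that withstands, with slack $\gamma$, a global budget larger by a factor $\tilde O(\gamma^{-\kappa})$. Here $\kappa=\max\{1,\ln(1-\beta)/\ln\alpha\}$, and $\beta$ bounds the fraction of its edges that a node may lose. This exponent is also optimal unless P = NP.

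## I. INTRODUCTION

An explanation of a node's label is of little use if a few edge changes elsewhere invalidate it. Qiu, Wang, Khan and Wu [1] made this requirement precise. Their *robust counterfactual witness* is a subgraph that yields the label on its own, changes the label when deleted, and keeps both properties under every admissible disturbance of the rest of the graph. Their generators grow a candidate and call a verifier after each step, so verification is the central computational task.

Verification is hard in general. One case is proposed as tractable in [1]: the PageRank-based model APPNP [5], with a global budget $k$ and a constant local budget $b$. With local budgets alone, the worst disturbance is an optimal policy of a Markov decision process (MDP) [2]–[4]. The global budget breaks this correspondence. The procedure of [1] optimizes without it and rejects if more than $k$ flips are used, which, as its authors note, can reject valid witnesses. Bojchevski and Günnemann [2] use a linear relaxation instead. Neither method has a bound on how conservative it can be.

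The difficulty is that individually harmless edits can amplify one another.

**Example 1 [A hidden dependency in a provenance graph].** A test node starts a chain of $h$ processes. Each points to the next node of the chain and to a neutral log file, and all their scores are zero. After the last process comes a node whose score rises from $0$ to $\xi$ if one of its arcs is removed.

Removing the arcs to the log files changes nothing. Removing only the final arc raises the score of the test node by $(\alpha/(3-\alpha))^h\xi$. Doing both raises it by $(\alpha/(2-\alpha))^h\xi$. For $\alpha=0.85$, the second factor is about the $0.33$rd power of the first. ∎

A first-order analysis misses this effect, although a simple search finds it in a chain. *How large can such amplification be? Can an efficient verifier always detect it?*

**Contributions.** We answer both questions with matching exponents.

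(1) We prove two hardness results for approximate verification (Theorem 1). They imply that exact verification is coNP-complete for every $\alpha$ and every $b\ge1$. False rejections are therefore unavoidable for any sound polynomial-time verifier, unless P = NP.

(2) For removals, we relate the worst-case loss of margin $\Delta$ to its gradient estimate $\Phi$ by an inequality of Cheeger type (Theorem 2):
$$\Omega\big(\Phi/\log(2+1/\Phi)\big)\ \le\ \Delta\ \le\ O(\Phi^{\theta}).$$
Computing $\Phi$ takes two PageRank computations and a sort. By Theorem 1, no polynomial-time method certifies with a better exponent unless P = NP.

(3) For flips of arbitrary node pairs, we give a polynomial-time verifier that keeps the local budget exact and loses a factor $\tilde O(\gamma^{-\kappa})$ in the global budget (Theorem 3). This also matches Theorem 1. Tightening local budgets improves $\kappa$ until $\beta$ reaches the teleport probability $1-\alpha$, and no further.

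(4) We choose the edges to protect, within an exact size bound, so that the worst-case loss is near-minimum in the sense of (2) (Theorem 4).

**Related Work.** We group earlier work as follows.

*Explanations for GNNs.* Common explainers use learned masks [6], [7] or gradients [8]. Sandrock, Gärtner and Malhotra [9] classify the exact complexity of explanation queries for fixed GNNs with bounded aggregation and readout. We study approximation, for a model that is linear in its node logits.

*PageRank optimization.* Edge selection without a global budget is polynomial [3], [4]. With a global budget it generalizes link building, so it is NP-hard and W[1]-hard and has no FPTAS unless P = NP [2], [10]. Link building itself has a constant-factor approximation [10]. Gupta et al. [11] prove inapproximability for a different objective, the distance to prescribed PageRank scores. To our knowledge, neither an approximation guarantee nor a tight lower bound was known for the worst-case margin.

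*Techniques.* We use the performance difference identity for MDPs [12] and likelihood-ratio bounds in the spirit of [13]. Our reduction embeds a noisy long-code test in the style of [14]. It relies on the 2-to-2 Games Theorem [15], [16] and an inequality of Dinur, Mossel and Regev [17].

## II. PRELIMINARIES

### A. Graphs and APPNPs

**Graphs.** Let $G=(V,E)$ be a simple directed graph on $n$ nodes. Each node also has a permanent self-loop. Let $d_u$ be one plus the out-degree of $u$. The transition matrix $P$ moves from $u$ to itself and to each out-neighbor with probability $1/d_u$.

**Classifier.** Fix a rational $\alpha\in(0,1)$ and two labels $l,l'$. The *reward* $r_u$ is the logit of $l'$ minus the logit of $l$ at $u$, before propagation. Rewards are rational and scaled into $[-\frac12,\frac12]$. The *score* vector $x=x(G)$ solves
$$x=(1-\alpha)r+\alpha Px. \tag{1}$$
A test node $v$ gets label $l$ if and only if $x_v<0$. Every score is a convex combination of rewards. If $x'$ solves (1) for another transition matrix $P'$, subtraction gives
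$$x'-x=(I-\alpha P')^{-1}\alpha(P'-P)x. \tag{2}$$

### B. Explanation Structures

**Disturbances.** A *$(k,b)$-disturbance* $D$ is a set of at most $k$ ordered pairs of distinct nodes, at most $b$ of which share a tail. Charging flips to tails follows [2] and the policy iteration of [1]. Flipping the pairs of $D$ gives the graph $G\oplus D$, with matrix $P_D$ and scores $x^D$. In the *flip model*, any pair may be flipped. In the *removal model*, $D$ contains only existing arcs. Throughout, $b$ is a constant and $1\le k\le n^2$ is part of the input.

**Witnesses** [1]**.** A set $W\subseteq E$ is a *$(k,b)$-RCW* for $v$ if, for every $(k,b)$-disturbance $D$ disjoint from $W$,
$$\text{(i) }x_v(W)<0,\qquad \text{(ii) }x_v(G\oplus D)<0,\qquad \text{(iii) }x_v((G\oplus D)\setminus W)\ge0 .$$
All three graphs have node set $V$. The witness has *slack* $\gamma$ if all these scores have absolute value at least $\gamma$.

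**Instances.** An *instance* $(G,F,r,v,k)$ includes a set $F$ of *protected* pairs. Define
$$X_u=\max_D x^D_u,$$
where $D$ ranges over the $(k,b)$-disturbances disjoint from $F$. Conditions (ii) and (iii) are sign conditions on $X_v$ for the instances $(G,W,r,v,k)$ and $(G\setminus W,W,-r,v,k)$. In the removal model, $\Delta=X_v-x_v$ is the *worst-case loss of margin*.

An instance has three parameters.

| Symbol | Requirement at every node $u$ |
|---|---|
| $\delta$ | If $u$ has an unprotected out-arc, its out-degree is at least $\delta$. |
| $\beta$ | A disturbance can remove at most $\beta d_u$ arcs at $u$. |
| $\omega$ | At most $\omega d_u$ nodes are unavailable as heads of a new arc from $u$. |

Every instance admits $\delta=1$ and $\beta=b/(b+1)$. The instance for (ii) has $\omega=1$. In the instance for (iii), $\omega$ is the largest factor by which deleting $W$ shrinks some $d_u$.

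## III. HARDNESS OF VERIFICATION

### A. Verification Problem

The two exponents of this paper are
$$\theta=\min_{j\ge\max\{1,\delta-b\}}\ \frac{\ln\dfrac{\alpha j}{j+1-\alpha}}{\ln\dfrac{\alpha j}{j+b+1-\alpha}},\qquad\quad \kappa=\max\Big\{1,\ \frac{\ln(1-\beta)}{\ln\alpha}\Big\}. \tag{3}$$
Here $j$ is an integer. The ratios lie in $(0,1)$ and tend to $1$, so the minimum exists. For $\alpha=0.85$ and $b=1$, we get $\theta\approx0.33$, $0.77$ and $0.94$ for $\delta=1$, $20$ and $100$.

**Theorem 1.** *Fix $\alpha$ and $\varepsilon\in(0,1)$.*

*(a) Fix $b,\delta\ge1$ and $C>0$. Unless P = NP, no polynomial-time algorithm outputs, for every removal instance with parameter $\delta$, a number $U$ with $\Delta\le U\le C\Delta^{\theta+\varepsilon}$.*

*(b) Fix $\beta\in(0,1)$. There is a $b$ such that, for every sufficiently small constant $\gamma>0$, it is NP-hard to distinguish the following cases:*

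- *$W$ is a $(\gamma^{-\kappa+\varepsilon}k,\,b)$-RCW with slack $\gamma$;*
- *$W$ is not a $(k,b)$-RCW.*

*This holds even if both instances have parameters $\beta$ and $\omega\le2$.*

*(c) For every $b\ge1$, deciding whether $W$ is a $(k,b)$-RCW is coNP-complete.*

*Parts (b) and (c) hold in both disturbance models.*

The proof uses two published results. A *unique game* is a bipartite multigraph with edge set $\mathcal E$. Each edge $e$ has a left end $u(e)$, a right end $w(e)$ and a permutation $\pi_e$ of $[R]$. A labeling $\ell$ satisfies $e$ if $\ell(w(e))=\pi_e(\ell(u(e)))$. The *value* of the game is the largest fraction of edges that one labeling satisfies.

**Fact A** [15], [16]**.** *For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\eta$.*

The usual statement has completeness arbitrarily close to $1/2$. This leaves room to replace edge weights by multiplicities.

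For a finite set $\Omega$ and $z\in\Omega^R$, a *$\tau$-copy* of $z$ keeps each entry independently with probability $\tau$ and otherwise resamples it uniformly. Let $T_\tau g(z)$ be the mean of $g$ on a $\tau$-copy of $z$. Inner products use the uniform measure.

**Fact B** [17, Theorem 3.1]**.** *For all $\Omega$, $\tau\in(0,1)$ and $\varepsilon'>0$, there is a $K$, independent of $R$, with the following property. Every $f:\Omega^R\to[0,1]$ has a list $\mathcal L(f)$ of at most $K$ coordinates, compatible with permutations of the coordinates, such that*
$$\mathcal L(f)\cap\mathcal L(g)=\emptyset\quad\Longrightarrow\quad\langle f,T_\tau g\rangle\le(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\tau)}+\varepsilon'.$$

The list consists of the coordinates with large low-degree influence. The main term in [17] is the joint probability of two half-lines of measures $\mathbb Ef$ and $\mathbb Eg$ under $\tau$-correlated Gaussians. Two-function Gaussian hypercontractivity [18, Chapter 11] bounds it as displayed.

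### B. Construction

The graph has *funnels*, in which local budgets steer the random walk, and *switches*, each of which costs global budget to turn on. A funnel can concentrate the walk on a small set. A large loss requires many funnels to agree on a small set of switches, and such agreement encodes a labeling.

**Parameters.** Fix integers $j,b\ge1$ and $t\ge0$, and a rational $\tau\in(0,\frac12)$. Put
$$m=j+b,\qquad d=m+t+1,\qquad a=\frac{\alpha j}{d-b-\alpha}.$$
In this section, asymptotic notation hides factors that depend only on $\alpha,j,b,t,\tau$.

For a depth $h\ge1$, let $\Omega=\mathbb Z_m^h$, $\Omega_0=\{0,\dots,j-1\}^h$ and $p=(j/m)^h$. Take $K$ from Fact B with $\varepsilon'=p^2/2$. Take a game from Fact A with $\eta=p^2/(2K^2)$. Let $N\ge\max\{h/p,4d\}$ be an integer, chosen last and independently of the size of the game. Duplicate all edges until $|\mathcal E|\ge N$, and put $n_0=|\mathcal E||\Omega|^R$.

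**Nodes.** The graph has six kinds of nodes.

(1) The *anchor* has reward $d$ and no out-arcs.

(2) Two complete digraphs $A^-$ and $A^+$ have $\nu n_0$ nodes each, with rewards $-1$ and $+1$. The integer $\nu\ge2$ is $O(1)$ and is fixed in Lemma 1.

(3) For each $e\in\mathcal E$ and $y\in\Omega^R$, there are $N$ *switches* of type $(w(e),y)$. This makes $Nn_0$ switches in total. Each points to the anchor, to $b$ nodes of $A^-$ and to $4d-b-2$ nodes of $A^+$. The rewards of these out-neighbors sum to $\sigma=5d-2b-2$. The reward of a switch satisfies $(1-\alpha)r=-\alpha\sigma/(4d)$.

(4) There is a *funnel node* $(e,i,z)$ in *layer* $i$ for each $e\in\mathcal E$, $0\le i<h$ and $z\in\Omega^R$. It points to $m$ *children* $(e,i+1,z')$. Each $z'$ arises by adding one element of $\mathbb Z_m$ to digit $i+1$ of all $R$ entries of $z$. If $t=0$, its reward is $0$. If $t\ge1$, it also points to the anchor and to $t-1$ nodes of $A^+$, and its reward satisfies $(1-\alpha)r=-\alpha(d+t-1)/(d-b)$.

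(5) The nodes $(e,h,z)$ are *samplers*. Each implements the following experiment. Pick a uniform edge $e'$ with $u(e')=u(e)$, draw a $\tau$-copy $z'$ of $z$, and output the type $(w(e'),y)$ with $y_{\pi_{e'}(i)}=z'_i$ for all $i$. The experiment can be driven by a uniform seed from a set whose size is polynomial and at least $N$. The sampler points to one private *relay* per seed, and the relay points to all switches of the resulting type. Samplers and relays have reward $0$.

(6) The test node $v$ points to all of layer $0$, $A^-$ and $A^+$. Its reward is given below.

Let $W$ consist of the arcs from $v$ to $A^-$, and let $k=2bpNn_0$. The construction takes polynomial time.

**Scores.** By (1), an undisturbed switch has score $0$. If it removes its $b$ arcs to $A^-$, we say that it is *on*, and its score becomes
$$\xi=\frac{\alpha b\,(1+\sigma/(4d))}{4d-b-\alpha}\in(0,1).$$
Put $Y^*=\alpha^2\tau\xi a^h/12$ and $(1-\alpha)r_v=-\alpha n_0Y^*/d_v$. All rewards have absolute value at most $r_{\max}=d/(1-\alpha)$. We analyze these rewards and divide by $2r_{\max}=O(1)$ at the end.

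Call $v$, the samplers, the relays and the nodes of $A^\pm$ *dense*. Their out-degrees are at least $N$, also in $G\setminus W$. Flips at a dense node change its row of $P$ by at most $2b/N$ in $\ell_1$. By (2), discarding all flips with dense tails changes every score by at most
$$\zeta=\frac{2b\,r_{\max}}{(1-\alpha)N}.$$

For a disturbance $D$ of $G$ without dense tails, let $Y(D)$ be the mean score of layer $0$. The contributions of $A^-$ and $A^+$ to $v$ cancel, so
$$x^D_v=\chi\,(Y(D)-Y^*),\qquad \chi=\frac{\alpha n_0}{d_v-\alpha}\in\Big[\frac{\alpha}{2\nu+2},\,1\Big]. \tag{4}$$

### C. Analysis

We first show that only condition (ii) is in question.

**Lemma 1.** *For a suitable $\nu=O(1)$ and all large $N$, conditions (i) and (iii) hold with slack $\alpha/4$, whatever the global budget.*

**Proof.** In $W$, the node $v$ has negative reward and all its out-neighbors have score $-1$. Hence $x_v(W)\le-\alpha/2$.

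In $(G\oplus D)\setminus W$, first discard the flips with dense tails. The nodes of $A^+$ then have score $1$, and all scores are at least $-r_{\max}$. Thus
$$x_v\ge-\frac{\alpha}{2\nu+1}+\alpha\,\frac{\nu n_0-(n_0+1)r_{\max}}{(\nu+1)n_0+1}.$$
This is at least $\alpha/2$ if $\nu$ is large in terms of $r_{\max}$. Now take $\zeta\le\alpha/4$. ∎

A disturbance is *canonical* if every funnel node removes exactly $b$ arcs to children, a set $Z$ of switches is on, and nothing else changes. Start at a uniform node of layer $0$ and move $h$ times to a uniform remaining child. Then move to a uniform relay of the sampler reached, and to a uniform switch of that relay. Let $\mathrm{hit}(D)$ be the probability of ending in $Z$.

Under a canonical disturbance, (1) shows that the score of a funnel node is $a$ times the mean score of its remaining children. For a sampler or a relay, the corresponding factor lies in $[\alpha/2,\alpha]$. Therefore
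$$\tfrac14\alpha^2\xi a^h\,\mathrm{hit}(D)\ \le\ Y(D)\ \le\ \xi a^h\,\mathrm{hit}(D). \tag{5}$$
Funnel nodes, samplers, relays and switches then have scores in $[0,1]$. Only the anchor has a score above $1$.

The next lemma shows that other disturbances, including all insertions, do little better. Put $\bar a=a$ if $t\ge1$, and $\bar a=\alpha m/(m+1-\alpha)$ if $t=0$.

**Lemma 2.** *Let $D$ respect the local budget and have no dense tails. If $t=0$, assume that $D$ only removes arcs. Then some canonical $\hat D$ with $|Z|\le|D|$ satisfies $Y(D)\le\xi\bar a^h\,\mathrm{hit}(\hat D)$.*

**Proof.** Let $Z$ be the set of switches that are tails in $D$. Working from the last layer to the first, let each funnel node drop its $b$ children of lowest score. This defines $\hat D$. Let $\hat x$ be its score vector.

Let $u$ be a switch in $Z$ or, if $t\ge1$, a funnel node. Put $\mu_u=(P_{\hat D}\hat x)_u$. The arc to the anchor ensures $\mu_u\ge1$. Indeed, this mean is at least $(5d-b-2)/(4d-b)$ for a switch and at least $d/(d-b)$ for a funnel node.

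The $b$ out-neighbors that $\hat D$ drops at $u$ have the lowest scores among all out-neighbors, and these scores are at most $\mu_u$. Since $u$ already points to the anchor, the head of any inserted arc has score at most $1\le\mu_u$. The sum of $\hat x_w-\mu_u$ over $u$ and its out-neighbors is zero under $\hat D$, so it is at most zero under $D$. That is,
$$(P_D\hat x)_u\le(P_{\hat D}\hat x)_u. \tag{6}$$
Inequality (6) also holds at the anchor, which has the largest score. It holds with equality at dense nodes and at switches outside $Z$.

If $t\ge1$, this covers all nodes. Then (2) gives $x^D\le\hat x$, and (5) finishes the proof.

If $t=0$, no funnel node is reachable from a sampler, so the same argument gives $x^D\le\hat x$ on the samplers. A funnel node that keeps $j'\in[j,m]$ children has score $\alpha j'/(j'+1-\alpha)$ times their mean score, and this factor is at most $\bar a$. The mean of $\hat x$ over any $j'$ children is nonnegative and at most its mean over the best $j$. By backward induction, $x^D\le(\bar a/a)^{h-i}\hat x$ on layer $i$. Now apply (5). ∎

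**Lemma 3.** *If the game has value at least $1/3$, some canonical $(k,b)$-disturbance has $Y(D)\ge Y^*$.*

**Proof.** Let $\ell$ satisfy a third of the edges. At $(e,i,z)$, keep the $j$ children in which digit $i+1$ of entry $\ell(u(e))$ lies in $\{0,\dots,j-1\}$. Turn on the switches of each type $(w,y)$ with $y_{\ell(w)}\in\Omega_0$. This takes $b(hn_0+pNn_0)\le k$ removals.

The walk reaches a sampler $(e,h,z)$ with $z_{\ell(u(e))}\in\Omega_0$. The edge $e'$ is uniform in $\mathcal E$, so it is satisfied with probability at least $1/3$. Independently, the $\tau$-copy keeps entry $\ell(u(e))$ with probability $\tau$. If both events occur, the walk ends in $Z$. Hence $\mathrm{hit}(D)\ge\tau/3$, and (5) applies. ∎

**Lemma 4.** *Suppose that the game has value at most $\eta$, and let $\rho\ge1$. Every canonical $D$ with $|Z|\le\rho k$ satisfies*
$$\mathrm{hit}(D)\le3b\,(\rho\,p^{1-\tau})^{1/(1+\tau)}.$$

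**Proof.** Let $f_w(y)$ be the fraction of switches of type $(w,y)$ that are on. For a uniform edge $e'$, the mean of $\mathbb Ef_{w(e')}$ is $|Z|/(Nn_0)\le2b\rho p$. Put $g_{e'}(z')=f_{w(e')}(y)$, where $y_{\pi_{e'}(i)}=z'_i$.

Condition on the walk starting in the funnel of $e$. If all children were kept, each step would be a random translation, and the final point would be uniform in $\Omega^R$. The removals multiply the probability of each path by at most $(m/j)^h=1/p$. So the final point has density $\varphi_e/p$, where $0\le\varphi_e\le1$ and $\mathbb E\varphi_e=p$. Thus
$$\mathrm{hit}(D)=p^{-1}\,\mathbb E_{e,e'}\langle\varphi_e,T_\tau g_{e'}\rangle .$$

Let $\psi$ be the probability that $\mathcal L(\varphi_e)$ meets $\mathcal L(g_{e'})$. Label each left vertex by choosing a uniform incident edge $e$ and a uniform element of $\mathcal L(\varphi_e)$. Label each right vertex $w$ by a uniform element of $\mathcal L(f_w)$. Use any label if a list is empty. In expectation this satisfies at least a $\psi/K^2$ fraction of the edges, so $\psi\le K^2\eta=p^2/2$.

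Fact B and Jensen's inequality now give
$$\mathrm{hit}(D)\le p^{-1}\Big((2b\rho p^2)^{1/(1+\tau)}+p^2\Big)\le3b\,p^{-1}(\rho p^2)^{1/(1+\tau)},$$
which is the claimed bound. ∎

**Proof of Theorem 1.** (a) Take $t=0$ and let $j$ attain the minimum in (3). Every node other than the anchor has out-degree at least $j+b\ge\delta$. Also $Y(\emptyset)=0$.

If the game has value at least $1/3$, then Lemma 3 and (4) give $\Delta=\Omega(a^h)$. If it has value at most $\eta$, apply Lemmas 2 and 4 with $\rho=1$ and take $N$ large. This gives
$$\Delta=O(a_\tau^h),\qquad a_\tau=\bar a\,(j/m)^{(1-\tau)/(1+\tau)}.$$
As $\tau\to0$, we have $a_\tau\to\alpha j/(j+b+1-\alpha)=a^{1/\theta}$. Fix $\tau$ with $a_\tau^{\theta+\varepsilon}<a$. For large $h$, the upper bound on $C\Delta^{\theta+\varepsilon}$ in the second case lies below the lower bound on $\Delta$ in the first. So $U$ distinguishes the two cases of Fact A.

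(b) Take $t\ge1$ and $\rho=p^{-(1-2\tau)}$. If the game has value at least $1/3$, then Lemma 3 and (4) give removals that violate (ii).

Suppose that it has value at most $\eta$. The bound of Lemma 4 is $3bp^{\tau/(1+\tau)}$, which tends to $0$ as $h$ grows. For large $h$, Lemma 2 therefore gives $Y(D)\le Y^*/2$ for every $(\rho k,b)$-disturbance without dense tails. Choose $N$ so that $\zeta\le\chi Y^*/4$. Then every $(\rho k,b)$-disturbance has $x^D_v\le-\chi Y^*/4$. By Lemma 1, after scaling, $W$ is a $(\rho k,b)$-RCW with slack $c_0a^h$ for some $c_0=\Omega(1)$.

Given a small $\gamma$, take the largest $h$ with $c_0a^h\ge\gamma$. Then
$$\rho=\Omega\big(\gamma^{-(1-2\tau)\kappa'}\big),\qquad \kappa'=\frac{\ln(1+b/j)}{\ln\big((d-b-\alpha)/(\alpha j)\big)}.$$
Let $b=\lfloor\beta d\rfloor$ and $d\to\infty$. There are two useful choices:

- With $t=1$ and $j=d-b-2$, we get $\kappa'\to\ln(1-\beta)/\ln\alpha$.
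- With $j=1$ and $t=d-b-2$, we get $\kappa'\to1$.

Fix one of them, and then $d$ and $\tau$, so that $(1-2\tau)\kappa'>\kappa-\varepsilon$. In both $G$ and $G\setminus W$, every node with an out-arc has $d_u\ge d\ge b/\beta$. Deleting $W$ changes only $d_v$, by a factor of at most $2$. So the parameters are as stated.

(c) A violating disturbance can be checked in polynomial time. For hardness, use the first two paragraphs of (b) with the given $b$ and $j=t=1$. ∎

## IV. VERIFYING WITNESSES UNDER REMOVALS

We now match Theorem 1(a). Write $\bar x=Px$ and $g(u)=\sum_{i\ge0}\alpha^iP^i(v,u)$. The *saliency* of an arc $(u,w)$ is
$$\mathrm{sal}(u,w)=g(u)\,c(u,w),\qquad c(u,w)=\frac{\alpha\,(\bar x_u-x_w)^+}{d_u}.$$
By (2), this is the positive part of the rate at which $x_v$ grows as the weight of the arc decreases. Let $\Phi$ be the largest total saliency of a $(k,b)$-disturbance made of unprotected arcs.

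**Theorem 2.** *Let $C=\max\{1/\theta,(b+1)/(1-\alpha)\}$. Every removal instance with parameter $\delta$ satisfies $\Delta\le C\Phi^\theta$. If $\Phi>0$, it also satisfies*
$$\Delta\ge\frac{(1-\alpha)\Phi}{8L},\qquad L=\Big\lceil\log_{1/\alpha}\frac{2}{(1-\alpha)^2\Phi}\Big\rceil .$$
*Consequently $U=C\Phi^\theta$ obeys $\Delta\le U=O\big((\Delta\log(2/\Delta))^\theta\big)$, and $U=0$ when $\Delta=0$.*

**Algorithm.** Compute $x$ and $g$. Retain the $b$ most salient unprotected arcs at each node, and add up the $k$ largest retained saliencies to get $\Phi$. Condition (ii) is certified if $x_v+C\Phi^\theta<0$. Condition (iii) is treated in the same way, and (i) is evaluated directly.

**Proof of Theorem 2.** *Upper bound.* Fix $D$ and put $e=x^D-x$. Suppose that $u$ drops a set $R_u$ of $i\le b$ out-neighbors and keeps a set $K_u$ of $j$. Subtracting the two versions of (1) gives
$$(j+1-\alpha)\,e_u=\alpha\sum_{w\in K_u}e_w+\alpha\sum_{w\in R_u}(\bar x_u-x_w). \tag{7}$$
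Put $\Gamma_u=\sum_{w\in R_u}(\bar x_u-x_w)^+$. Let $\phi\ge0$ solve $\phi_u=\alpha(P\phi)_u+\alpha\Gamma_u/d_u$. Then $\phi_v$ is the total saliency of $D$, so $\phi_v\le\Phi$. Moreover,
$$(j+i+1-\alpha)\,\phi_u\ge\alpha\sum_{w\in K_u}\phi_w+\alpha\Gamma_u. \tag{8}$$

We claim that $e_u\le C\phi_u^\theta$ for all $u$. Suppose instead that $\mu=\max_u(e_u-C\phi_u^\theta)$ is positive, and let $u$ attain it. Scores lie in an interval of length $1$, so (1) gives $e_u\le\alpha$. Since $C\ge2$, it follows that $\phi_u^\theta<\alpha/2$.

If $j=0$, then (7) and (8) give $e_u\le(b+1)\phi_u/(1-\alpha)\le C\phi_u^\theta$, a contradiction.

If $j\ge1$, put
$$a=\frac{\alpha j}{j+1-\alpha}\in\Big[\frac\alpha2,1\Big),\qquad a'=\frac{\alpha j}{j+i+1-\alpha}.$$
Then $(a')^\theta\ge a$. For $i=0$ this holds because $\theta<1$. For $i\ge1$ we have $j\ge\delta-b$, so it follows from (3).

Let $y$ be the mean of $\phi$ on $K_u$, and let $z=y+\Gamma_u/j$. By (8), $\phi_u\ge a'z$, and hence $\phi_u^\theta\ge az^\theta$. This forces $z<1$, so concavity gives $z^\theta-y^\theta\ge\theta(z-y)$. By (7), Jensen's inequality and $C\ge1/\theta$,
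$$e_u\le a\,(Cy^\theta+\mu+z-y)\le a\,(Cz^\theta+\mu)\le C\phi_u^\theta+a\mu .$$
This contradicts $a<1$ and proves the claim. Taking $u=v$ gives $\Delta\le C\Phi^\theta$.

*Lower bound.* Let $D_0$ attain $\Phi$ using only arcs of positive saliency. Let $c_u\le1$ be the sum of $c(u,w)$ over its arcs with tail $u$. Give a walk of length $i$ the weight $\alpha^i$ times its probability under $P$.

Call a walk from $v$ *fresh* if it visits its last node only once. Splitting walks at their first visit to $u$ shows that the fresh walks ending at $u$ have total weight at least $(1-\alpha)g(u)$. All walks from $v$ of length at least $L$ together have weight $\alpha^L/(1-\alpha)\le(1-\alpha)\Phi/2$. Let $g_L(u)$ be the weight of the fresh walks to $u$ of length less than $L$. Then
$$\sum_u g_L(u)\,c_u\ge(1-\alpha)\Phi/2 .$$

Form $D$ by taking each arc of $D_0$ independently with probability $1/(2L)$. By (2),
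$$x^D_v-x_v\ \ge\sum_{(u,w)\in D}c(u,w)\sum_{i\ge0}\alpha^iP_D^i(v,u).$$
A fresh walk to $u$ uses no arc that leaves $u$. If its length is less than $L$, it therefore avoids $D$ with probability at least $1/2$, independently of whether $(u,w)\in D$. Removals do not decrease the probability of a surviving walk. Hence the expected value of $x^D_v-x_v$ is at least $\frac1{2L}\cdot\frac12\cdot\frac{(1-\alpha)\Phi}2$.

Finally, either $\Phi\le\Delta$ or $L=O(\log(2/\Delta))$. In both cases $\Phi=O(\Delta\log(2/\Delta))$. ∎

## V. VERIFYING WITNESSES UNDER FLIPS

Insertions create a new difficulty. A disturbance can raise the score of a remote node and then link to it, even if that node had no influence on $v$. The following result nevertheless matches Theorem 1(b).

**Theorem 3.** *Fix $\alpha$, $b$ and a rational $\beta\in(0,1)$. Given $\gamma\in(0,1)$ and an instance with parameters $\beta$ and $\omega$, one can compute a number $y_v$ and a $(\rho k,b)$-disturbance $D^*$ disjoint from $F$ such that*
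$$X_v\le y_v\le x_v^{D^*}+\gamma,\qquad \rho=O\big(\omega\,\gamma^{-\kappa}\log^2(2\omega/\gamma)\big).$$
*The running time is polynomial in the input size and $1/\gamma$.*

To verify a witness, check (i) and apply the theorem with $\gamma/2$ to the instances for (ii) and (iii). Accept if (i) holds and both numbers are negative. This verifier accepts only $(k,b)$-RCWs, and it accepts every $(\rho k,b)$-RCW with slack $\gamma$.

The algorithm maintains upper bounds $y\ge X$ and ranks the nodes by them. A node needs to link to the target of rank $i$ only if nearly $i$ better targets are unavailable to it. Its degree is then large, and the new arc has probability $O(\omega/i)$. It thus suffices to spend a $1/i$ share of the effort on target $i$. These shares sum to a logarithm.

**Stopped scores.** Write $P_D=Q_D+J_D$, where $J_D$ contains the entries of the inserted arcs. With $\lambda=1/(1-\beta)$, we have $Q_D\le\lambda P$ entrywise. For $y\in[-\frac12,\frac12]^V$, let $z^D(y)$ solve
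$$z=(1-\alpha)r+\alpha Q_Dz+\alpha J_Dy .$$
This is the score when the walk stops at its first inserted arc and collects the value of $y$ at the head. It lies in $[-\frac12,\frac12]^V$, is monotone in $y$, and satisfies $z^D(x^D)=x^D$.

**Active sets.** Put $\epsilon=(1-\alpha)\gamma/4$, and let $L$ be the least integer with $\alpha^L\le\epsilon$. Define
$$\Lambda=\sum_{q<L}(\alpha\lambda)^q,\qquad B=\frac{\lambda b(\omega+b)}{1-\alpha},\qquad T=\Big\lceil\frac2\gamma\Big(1+\frac B{1-\alpha}\Big)\Big\rceil .$$
For a start node $s$, give each node $u$ the weight $\sum_{q<L}(\alpha\lambda)^qP^q(s,u)$. These weights sum to $\Lambda$. For $1\le i\le T$, let $S(s,i)$ consist of the $\lfloor k\Lambda T/i\rfloor$ heaviest nodes, or of all nodes if there are fewer. For $i>T$, let $S(s,i)=\emptyset$.

An *$S$-disturbance* avoids $F$, respects the local budget and has all its tails in $S$. It has no global budget. Let $f_y(s,i)$ be the maximum of $z^D_s(y)$ over all $S(s,i)$-disturbances.

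Maximizing $z^D(y)$ or $x^D$ over $S$-disturbances is a discounted MDP with $O(n^b)$ actions per state. Linear programming solves it in polynomial time, and one disturbance is optimal at all nodes [19].

**Algorithm.**

1. Set $y_s=\frac12$ for every node $s$.
2. While some $s$ and $i\le T$ satisfy $y_s\ge f_y(s,i)+i/T+2\epsilon$, decrease $y_s$ by $\epsilon$.
3. Rank the nodes $1,\dots,n$ by decreasing $y$. Put $i_v=1$, and $i_s=\mathrm{rank}(s)$ for $s\ne v$.
4. Let $S^*=\bigcup_sS(s,i_s)$. Return $y_v$ and an $S^*$-disturbance $D^*$ that maximizes all scores.

**Analysis.** The first lemma justifies step 2.

**Lemma 5.** *If $X\le y\le\frac12$, then $X_s\le f_y(s,i)+i/T+\epsilon$ for all $s$ and all $i\le T$.*

**Proof.** Let $D$ attain $X_s$, and let $D'$ consist of its pairs with tails in $S(s,i)$. Put $z=z^D(y)$ and $z'=z^{D'}(y)$. Then $X_s\le z_s$ by monotonicity, and $z'_s\le f_y(s,i)$. Subtracting the defining equations gives
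$$z-z'=\alpha Q_D(z-z')+\alpha\big[(Q_Dz'+J_Dy)-(Q_{D'}z'+J_{D'}y)\big].$$
Each entry of the bracket is a difference of two averages, so it is at most $1$. It vanishes except at the at most $k$ tails of $D\setminus D'$. Each of these lies outside $S(s,i)$ and so has weight at most $i/(kT)$. Unrolling the recursion $L$ times and using $Q_D\le\lambda P$ gives $z_s-z'_s\le i/T+\alpha^L$. ∎

By Lemma 5, step 2 preserves $y\ge X$. It therefore stops after at most $n/\epsilon$ decreases. At that point
$$y_s\le f_y(s,i)+i/T+2\epsilon\qquad\text{for all }s\text{ and all }i\ge1, \tag{9}$$
where the case $i>T$ holds because all values lie in $[-\frac12,\frac12]$.

**Lemma 6.** *The output satisfies $y_v\le x^{D^*}_v+\gamma$.*

**Proof.** For each $s$, let $D_s$ attain $f_y(s,i_s)$. We may assume that each node inserts arcs only to its best-ranked available heads. Exchanging heads in this way leaves $Q_{D_s}$ unchanged and does not decrease $J_{D_s}y$.

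An arc inserted at $u$ then has a head of rank at most $\omega d_u+b$, and it has probability at most $\lambda/d_u$. Thus
$$\sum_wJ_{D_s}(u,w)\,\mathrm{rank}(w)\le\lambda b(\omega+b).$$
Let $H$ be the nonnegative matrix whose row $s$ is row $s$ of $(I-\alpha Q_{D_s})^{-1}\alpha J_{D_s}$. It satisfies
$$\sum_wH(s,w)\le\alpha,\qquad \sum_wH(s,w)\,i_w\le B. \tag{10}$$
The first bound follows from $J_{D_s}\mathbf 1\le(I-\alpha Q_{D_s})\mathbf 1$. The second follows from the previous display, since $i_w\le\mathrm{rank}(w)$ and the rows of the inverse sum to at most $1/(1-\alpha)$.

Write $x^*=x^{D^*}$ and $e=y-x^*$. Each $D_s$ is an $S^*$-disturbance, so Bellman optimality gives $x^*\ge(1-\alpha)r+\alpha P_{D_s}x^*$. Hence $x^*\ge z^{D_s}(x^*)$, and
$$f_y(s,i_s)=z_s^{D_s}(x^*)+(He)_s\le x^*_s+(He)_s .$$
With (9), this gives $e_s\le2\epsilon+i_s/T+(He)_s$ for every $s$. Iterating, and using (10) and $i_v=1$, we obtain
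$$e_v\le\frac{2\epsilon}{1-\alpha}+\frac1T\Big(1+\frac B{1-\alpha}\Big)\le\gamma .\qquad∎$$

**Proof of Theorem 3.** The algorithm solves polynomially many MDPs, so it remains to count the flips. We have
$$|D^*|\le b\,|S^*|\le bk\Lambda T\Big(1+\sum_{i\le T}\frac1i\Big)\le bk\Lambda T\,(2+\ln T).$$
Let $c=\ln(1-\beta)/\ln\alpha$, so that $\lambda=\alpha^{-c}$. For $q<L$ we have $\alpha^q>\epsilon$, and hence $(\alpha\lambda)^q=(\alpha^q)^{1-c}\le\epsilon^{1-\kappa}$. So $\Lambda=O(\gamma^{1-\kappa}\log(2/\gamma))$. Since $T=O(\omega/\gamma)$, the bound on $\rho$ follows. ∎

**Remarks.** The same algorithm works in the removal model, where $J_D=0$ and one may set $\omega=1$. Several test nodes are verified one at a time. With more than two labels, (ii) is checked against each rival label, and our treatment of (iii) applies once a rival is fixed.

## VI. GENERATING ROBUST SUBGRAPHS

The generator of [1] enlarges a candidate by the edges whose disturbance threatens the label. Theorem 2 gives a guarantee for this step that relaxes neither the size bound nor the budgets. For a set $S$ of arcs, write $\Delta(S)$ and $\Phi(S)$ for the values obtained when $F\cup S$ is protected.

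**Theorem 4.** *Given a removal instance with parameter $\delta$ and an integer $s$, let $\Delta^*=\min_{|S|\le s}\Delta(S)$. One can compute in polynomial time a set $S$ of at most $s$ arcs with*
$$\Delta(S)=O\big((\Delta^*\log(2/\Delta^*))^\theta\big),$$
*and with $\Delta(S)=0$ if $\Delta^*=0$.*

**Proof.** Protecting arcs changes no saliency and preserves the parameter $\delta$. By Theorem 2, it suffices to minimize $\Phi(S)$ exactly. We use the threshold form of a sum of $k$ largest terms, as in [20]:
$$\Phi(S)=\min_{t\ge0}\Big(kt+\sum_u\sigma_u(t,S)\Big).$$
Here $\sigma_u(t,S)$ is the sum of the $b$ largest values of $(\mathrm{sal}(u,w)-t)^+$ over unprotected arcs leaving $u$. The minimum is attained at $0$ or at a saliency, so we try each of these values.

For fixed $t$, the best $i$ arcs to protect at $u$ are its $i$ most salient unprotected arcs. Dynamic programming over the nodes then finds the best division of $s$ among them. ∎

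Theorem 4 concerns condition (ii). Conditions (i) and (iii) must be verified again for the enlarged subgraph.

## VII. CONCLUSION

We determined how accurately robust counterfactual witnesses for APPNP can be verified in polynomial time. Under removals, a single gradient attains the optimal exponent $\theta$ for every $\alpha$ and $b$. Under arbitrary flips, the optimal loss in the global budget has exponent $\kappa$.

Three questions remain open. First, our lower bound approaches $\kappa$ as $b$ grows with $\beta$ fixed, so the exact exponent for flips with a given small $b$ is unknown. Second, our certificates remain sound on undirected graphs if each flip is counted as two arcs, but their accuracy guarantees are proved only for directed disturbances. Third, it would be useful to extend Theorem 4 to all three witness conditions at once.
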